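# How much can the choice of layers inflate a goodness-of-fit test for multi-layer directed networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test of Qing (2026) counts sender and receiver communities by summing the layers of a directed network and comparing the largest singular value of a normalized residual matrix with 2. Its theory fixes the layers in advance, whereas analysts often choose them after seeing the data. We determine the cost of this choice, with its exact constant. Under a correctly specified multi-layer stochastic co-block model with $n$ nodes and $1\ll L\ll n$ layers, the maximum of the test statistic over all subsets of layers is
$$(1+o_P(1))\Big(\frac{3\log 2}{4}\cdot\frac Ln\Big)^{2/3}.$$
Analogous laws hold for choosing $m$ layers out of $L$ and for choosing the signs of the layers. Hence the sequential estimator with its default threshold withstands every choice of layers up to $L\approx1.92\,n^{7/10}$, and no further. Its ratio-based variant has no such transition when there is more than one block, and choosing layers by their edge counts is harmless. The main tool is a decorrelation theorem for traces of any order $o(n)$ of two correlated sub-Gaussian matrices.

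## 1. Introduction

A multi-layer directed network records several kinds of directed relations among the same nodes. The multi-layer stochastic co-block model (ML-ScBM) describes it through sender and receiver communities that all layers share (Rohe et al., 2016; Su et al., 2024). Building on single-layer spectral tests (Bickel and Sarkar, 2016; Lei, 2016), Qing (2026) estimates the two community numbers by accepting the first candidate pair whose aggregated residual matrix has norm below $2+t_n$, where $t_n\to0$.

The layers that enter such a sum are often chosen from the data. The trade network in Qing (2026) keeps 30 products from a larger pool. Layers may also be dropped or reweighted because their signals are weak or cancel (Huang et al., 2023; Lei and Lin, 2023). How large can such a choice make the statistic when the fitted model is correct?

Suppose there are $e^H$ options. Concentration of the norm and a union bound give an inflation of order at most $\sqrt{H/n}$, the usual form of a selection-bias bound (Russo and Zou, 2020). This turns out to be the wrong order. A sharp answer needs the joint upper tail of correlated, non-Gaussian matrices at probability $e^{-H}$.

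For a single matrix, traces of order $n^{2/3}$ were studied by Soshnikov (2002) and Feldheim and Sodin (2010). Polynomially small tails were studied by Erdős and Xu (2023), and deviations of constant size by Cook et al. (2023). The closest work is that of Bao and Cipolloni (2025). They maximize the top eigenvalue over a circle of combinations of two Wigner matrices and find an inflation of order $(\log n/n)^{2/3}$. Their decorrelation estimate allows correlations near one, but it concerns polynomially small events. Choosing among layers involves exponentially many options.

Our contributions are as follows.

- **The exact cost of selection.** For every $1\ll H\ll n$, choosing among $e^H$ sufficiently different aggregates inflates the statistic to $(3H/(4n))^{2/3}$. We also count the aggregates that exceed each lower level. The result holds for Bernoulli edges and estimated parameters.
- **Decorrelation far in the tail.** Traces of order $o(n)$ of two matrices have asymptotically factorizing expectations whenever the entrywise correlations are bounded away from $\pm1$.
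- **Consequences for counting communities.** We locate the point at which selection breaks the level-crossing estimator, and we give two ways to avoid the problem.

Section 2 sets up the problem. Section 3 studies the test, Section 4 studies the estimators, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model and problem setup

### 2.1 Multi-layer stochastic co-block model

**Definition 1 (ML-ScBM).** Fix labels $g^s\in[K_s]^n$ and $g^r\in[K_r]^n$, and matrices $B^{(\ell)}\in[0,1]^{K_s\times K_r}$ for $\ell\in[L]$. The adjacency matrices $A^{(\ell)}$ have zero diagonals. Their other entries are independent Bernoulli variables with means $\Omega^{(\ell)}(i,j)=B^{(\ell)}(g^s(i),g^r(j))$.

### 2.2 Problem statement: testing after selection

Take fitted labels for a candidate pair $(k_s,k_r)$. Let $\hat\Omega^{(\ell)}(i,j)$ be the average of $A^{(\ell)}$ over the fitted block containing $(i,j)$. For a nonzero weight vector $w\in\mathbb R^L$, define
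$$\hat R_w(i,j)=\frac{\sum_\ell w_\ell\,\big(A^{(\ell)}(i,j)-\hat\Omega^{(\ell)}(i,j)\big)}{\sqrt{(n-1)\sum_\ell w_\ell^2\,\hat\Omega^{(\ell)}(i,j)\big(1-\hat\Omega^{(\ell)}(i,j)\big)}}\qquad(i\ne j),$$
with zero diagonal and $0/0=0$. The test statistic is
$$\hat T_n(w)=\sigma_1(\hat R_w)-2 .$$
When $w$ is the indicator of $S\subset[L]$, this is exactly Qing's statistic for the layers in $S$. The analyst may use any $w$ in a finite deterministic family $\mathcal W_n$. We write $H_n=\log|\mathcal W_n|$, and $m(w)$ for the number of nonzero coordinates of $w$.

### 2.3 Technical assumptions

**Assumption 1.** All entries of all $B^{(\ell)}$ lie in $[\delta,1-\delta]$ for a fixed $\delta>0$.

**Assumption 2.** $K_s$ and $K_r$ are fixed, and each community has at least $c_0n$ nodes for a fixed $c_0>0$.

**Assumption 3.** $H_n=o(n)$ and $m_n:=\max_{w\in\mathcal W_n}m(w)=o(n)$.

**Assumption 4.** At the true pair, with probability tending to one, the fitted labels are correct up to permutation for all $w\in\mathcal W_n$.

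The labels may depend on the data and on $w$ in any way. If one labelling is used for all $w$, Assumption 4 is the recovery assumption of Qing (2026). Our lower bounds also require that the options are not near-copies of one another.

**Definition 2 (Spread family).** The family $\mathcal W_n$ is *spread* if for each $\gamma>0$ there is $\rho<1$ with the following property. For large $n$, some subfamily of size at least $e^{(1-\gamma)H_n}$ satisfies $|\langle w,w'\rangle|\le\rho\|w\|\|w'\|$ for all distinct members $w,w'$.

**Example 1.** As $L\to\infty$, the following families are spread (Appendix C.2).

| Choice | $H_n$ |
|---|---|
| any nonempty subset of the layers | $(1+o(1))L\log2$ |
| exactly $m\le L/2$ layers | $\log\binom Lm$ |
| a sign for each layer | $L\log 2$ |

## 3. The goodness-of-fit test under selection

### 3.1 Oracle residual matrices and their decorrelation

Let $p_k(x)=\operatorname{tr}(xx^\top)^k$. Let $G$ be an $n\times n$ standard Gaussian matrix, and put $M_k=\mathbb Ep_k(G)$. Fix a constant $C_0$ and a sequence $\epsilon_n\to0$. Call a matrix $X$ with independent entries $(X_e)_{e\in[n]^2}$ *admissible* if
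$$\|X_e\|_{L^j}\le C_0\sqrt j\ \ (j\ge1),\qquad|\mathbb EX_e|\le\frac{\epsilon_n}{\sqrt n},\qquad|\mathbb EX_e^2-1|\le\frac{C_0}n,$$
where the last condition is required only off the diagonal. The small means will absorb the error in the estimated block probabilities.

**Theorem 1 (Decorrelation of high traces).** *Let $1\le k=o(n)$, and let $X$ and $X'$ be admissible.*

1. *For $a\in\{1,2\}$, we have $\mathbb E[p_k(X)^a]=(1+o(1))\,\mathbb E[p_k(G)^a]$.*
2. *Suppose the pairs $(X_e,X'_e)$ are independent over $e$, and $|\mathbb EX_eX'_e|\le\rho$ for a fixed $\rho<1$. Then*
$$\mathbb E[p_k(X)p_k(X')]=(1+o(1))M_k^2 .$$

*Both statements are uniform over such matrices.*

When $k\gg n^{2/3}$, these expectations are carried by events of probability $\exp(-\Theta(k^3/n^2))$. Part 2 therefore gives decorrelation at every exponent $o(n)$, even for two aggregates that share 99% of their layers.

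### 3.2 Practical test statistic and the cost of selection

Define
$$I(t)=\tfrac43\,n\,t^{3/2},\qquad\theta_n=\Big(\frac{3H_n}{4n}\Big)^{2/3},$$
so that $I(\theta_n)=H_n$.

**Theorem 2 (Cost of selection).** *Suppose the candidate pair is the true one, Assumptions 1–4 hold, and $H_n\to\infty$.*

1. *For each $x>1$, $\ \mathbb P\big(\max_{w\in\mathcal W_n}\hat T_n(w)>x\theta_n\big)\to0$.*
2. *If $\mathcal W_n$ is spread, then for each $x\in(0,1)$,*
$$\#\{w\in\mathcal W_n:\hat T_n(w)>x\theta_n\}=|\mathcal W_n|^{\,1-x^{3/2}+o_P(1)} .$$

*In particular, $\max_{w\in\mathcal W_n}\hat T_n(w)/\theta_n\to1$ in probability for every spread family.*

The family of all subsets gives the formula in the abstract. Two typical subsets produce matrices with entrywise correlation near $1/2$. Their extremes nevertheless behave as if they were independent, as in the random energy model of Derrida (1981).

The next result shows that the inflation requires looking at where the edges lie within the blocks.

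**Theorem 3 (Selection by edge counts).** *Suppose the candidate pair is the true one and Assumptions 1–4 hold. Let $\hat w\in\mathcal W_n$ depend on the data only through the number of edges of each layer in each true block. Then $\mathbb P(\hat T_n(\hat w)\ge t_n)\to0$ whenever $t_n\gg n^{-2/3}$.*

This covers the rule that keeps the $m$ layers with the most edges, the binary analogue of ranking products by trade volume.

## 4. Sequential testing algorithms under selection

The two algorithms of Qing (2026) order the candidate pairs by $k_s+k_r$ and then by $k_s$.

- **MLDiGoF** stops at the first pair whose statistic is below $t_n$.
- **MLRDiGoF** returns $(1,1)$ if the first statistic is below $t_n$. Otherwise it stops when the absolute ratio of the previous statistic to the current one first exceeds $\tau_n$.

The defaults are $t_n=n^{-1/5}$ and $\tau_n=8\log n$. We assume that the largest candidate number exceeds $\max(K_s,K_r)$. We also require every option to retain the community signal.

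**(A)** There is a fixed $\eta>0$ such that, for all $w\in\mathcal W_n$ and all sender communities $\alpha\ne\alpha'$, some receiver community $\beta$ satisfies
$$\Big|\sum_\ell w_\ell\big(B^{(\ell)}(\alpha,\beta)-B^{(\ell)}(\alpha',\beta)\big)\Big|\ge\eta\sqrt{m(w)}\,\|w\|.$$
The same holds with senders and receivers exchanged.

For the indicator of $S$, this is Qing's condition (A1) for the layers in $S$. It holds for all subsets if the separating differences have a common sign across layers and size at least $\eta$.

**Theorem 4 (Transition for the estimators).** *Suppose Assumptions 1–4 and (A) hold. Let $n^{-2/3}\ll t_n\ll1$, and fix $\varepsilon\in(0,1)$. Each of the following conclusions holds with probability tending to one.*

1. *If $H_n\le(1-\varepsilon)I(t_n)$, MLDiGoF returns $(K_s,K_r)$ for all $w\in\mathcal W_n$ simultaneously.*
2. *If $\mathcal W_n$ is spread and $H_n\ge(1+\varepsilon)I(t_n)$, then for some $w\in\mathcal W_n$, MLDiGoF rejects the true pair and returns a later one.*
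3. *If $(K_s,K_r)\ne(1,1)$ and $1\ll\tau_n\ll\sqrt n$, MLRDiGoF returns $(K_s,K_r)$ for all $w\in\mathcal W_n$ simultaneously.*

**Remark 1.** For arbitrary subsets and the default $t_n$, the transition occurs at
$$L_*=\frac{4}{3\log2}\,n^{7/10}\approx1.92\,n^{7/10}.$$
The concentration bound of Section 1 would certify only $L\ll n^{3/5}$. For any $1\ll L\ll n$, the threshold $t_n=(1+\varepsilon)\theta_n$ restores consistency under every choice of layers, while $(1-\varepsilon)\theta_n$ does not.

## 5. Conclusion

Choosing among $e^H$ spread aggregates moves the null edge of the residual spectrum from $2$ to $2+(3H/(4n))^{2/3}$. This gives the exact threshold correction for a level-crossing rule. The ratio rule needs no correction when there is more than one block, and neither does selection by edge counts.

Our results concern dense networks, fixed community numbers and exactly recovered labels. They do not give the sharp constant for the continuum of all real weights. They also leave open whether a subset attaining the maximum can be found in polynomial time.

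## Appendix A. Decorrelation of high traces

Constants $c,C>0$ may change from line to line. Fix $a\in\{1,2\}$, and put $f=p_k^a$ and $M=\mathbb Ef(G)$.

We identify a multi-index $\Gamma=(\Gamma_e)_{e\in[n]^2}$ with a bipartite multigraph on rows and columns that has $|\Gamma|$ edges. For a power series $\Phi$, let $\Phi_{\le D}$ be its truncation at total degree $D$.

For a fixed $b>1$, let $Y=\sqrt{b/n}\,uv^\top$, where $u,v$ are independent standard Gaussian vectors in $\mathbb R^n$. With $g\sim N(0,1)$,
$$\mathbb EY^\Gamma=(b/n)^{|\Gamma|/2}\prod_{\text{vertices }i}\mathbb Eg^{\deg(i)}\ \ge0. \tag{1}$$

We will bound the Hermite coefficients of $f$ by the numbers (1). These are the Hermite coefficients of a rank-one spiked likelihood ratio, familiar from the low-degree method (Kunisky et al., 2019).

### A.1 Preliminary lemmas

**Lemma 1 (Subcritical spikes).** *Fix $y\in(1,2)$. Let $G^y$ be $G$ with its first $r$ rows multiplied by $\sqrt y$. There are $c,C$ depending only on $y$ such that, for large $n$ and $1\le k,r\le cn$,*
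$$\mathbb Ef(G^y)\le2e^{Ckr/n}M .$$

The value $y=2$ is the transition of Baik et al. (2005). The proof trades the spike for extra rows and columns, reversing the bidiagonal reduction of Dumitriu and Edelman (2002).

*Proof.* Set $y_0=1$ and $y_{j+1}=(1-y_j/z)^{-1}$. For $z=4$ this gives $y_j=2(j+1)/(j+2)$. Hence we can fix $J$ and $z>4$ such that $y_J\ge y$ and all $y_j<2$. By monotonicity we may assume $y=y_J$.

Let $\phi(s)=s+(s-zn)_+$. For a convex nondecreasing $\psi$ with $\psi(0)=0$, put $F_\psi(W)=(\operatorname{tr}\psi(W))^a$. This function is convex and monotone on positive semidefinite matrices.

*Step 1: one reduction.* Let $Z$ be an $N_1\times N_2$ standard Gaussian matrix with $N_1,N_2\ge n$, and let $W=ZZ^\top$. Let $P$ project onto the first $r$ coordinates, and put $\Sigma=\mathrm{Id}+(y_{j+1}-1)P$. Then $\Sigma^{-1}=\mathrm{Id}-(y_j/z)P$.

Let $s$ be the $i$th largest eigenvalue of $\Sigma^{1/2}W\Sigma^{1/2}$. Then $W\succeq s\Sigma^{-1}$ on some $i$-dimensional subspace. Since $y_j/z\le1/2$, on that subspace
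$$W+y_jnP\succeq\big(s-\tfrac12(s-zn)_+\big)\mathrm{Id}=\phi^{-1}(s)\,\mathrm{Id}.$$
The min–max principle gives $F_\psi(\Sigma^{1/2}W\Sigma^{1/2})\le F_{\psi\circ\phi}(W+y_jnP)$.

Let $Z'$ be an independent $N_1\times r$ standard Gaussian matrix. The matrix $Z'Z'^\top$ is orthogonally conjugate to $(Z'^\top Z')\oplus0$, whose mean is $N_1P\succeq nP$. Orthogonal invariance of $W$ and Jensen's inequality give
$$\mathbb EF_\psi(\Sigma^{1/2}W\Sigma^{1/2})\le\mathbb EF_{\psi\circ\phi}(W+y_jZ'Z'^\top).$$
The nonzero eigenvalues on the right are the squared singular values of $[\sqrt{y_j}Z',Z]^\top$. This is an $(N_2+r)\times N_1$ Gaussian matrix whose first $r$ rows have variance $y_j$, so the step can be repeated.

*Step 2: iteration.* Start from $\psi(s)=s^k$ and apply Step 1 $J$ times. Enlarge the resulting standard Gaussian matrix to an $N\times N$ matrix $G_N$, where $N=n+Jr$. The iterate $\phi^{\circ J}(s)$ equals $s$ for $s\le zn$ and never exceeds $2^Js$. Thus
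$$\mathbb Ef(G^y)\le\mathbb Ef(G_N)+2^{Jak}\,\mathbb E\big[f(G_N);\ \|G_N\|^2>zn\big].$$

By Wick's formula, $\mathbb Ef(G_N)$ is a polynomial in $N$ of degree $a(k+1)$ with nonnegative integer coefficients. So the first term is at most $(N/n)^{a(k+1)}M\le e^{Ckr/n}M$. The same fact gives $M\ge n^{a(k+1)}$.

For small $c$, Gaussian concentration gives $\mathbb P(\|G_N\|^2>zn)\le e^{-c_1n}$, where $c_1>0$ depends only on $z$. It also gives $\mathbb Ef(G_N)^2\le(Cn)^{2a(k+1)}$. By Cauchy–Schwarz, the second term is at most $C^ke^{-c_1n/2}M$. This is at most $M$ when $c$ is small enough. ∎

**Lemma 2 (Hermite coefficients).** *Let $k=o(n)$, fix $b>1$, and put $c_\Gamma=\mathbb E[\partial^\Gamma f(G)]/M$. There is a sequence $\eta_n\to0$ such that*
$$0\le c_\Gamma\le\eta_n\,\mathbb EY^\Gamma\qquad\text{for all }\Gamma\ne0 .$$

*Proof.* For a partition $\nu=(\nu_1,\dots,\nu_l)$, let $p_\nu=\prod_ip_{\nu_i}$. Expand $\hat f(x)=\mathbb Ef(G+x)$ by Wick's formula. After the Gaussian factors are paired, the free indices contribute powers of $n$ and the remaining factors of $x$ close up into traces. Hence
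$$\hat f(x)=\sum_{|\nu|\le ak}\omega_\nu p_\nu(x),\qquad\omega_\nu\ge0 .$$

The matrix $G^y$ has the law of $G+\sqrt{y-1}\,PG'$, where $G'$ is an independent copy of $G$. Keeping a single Wick pairing shows that $\mathbb Ep_\nu(PG')\ge r^ln^{|\nu|}$.

Let $\nu$ be nonempty, fix an integer $h$, and apply Lemma 1 with $r=hl$. Since $l\le2k=o(n)$, we have $e^{Ckr/n}\le2^l$ for large $n$, uniformly in $\nu$. Therefore
$$\omega_\nu\le2M\Big(\frac2{hl}\Big)^l\big((y-1)n\big)^{-|\nu|}.$$

Choose $y<2$ with $b(y-1)>1$, and put $\kappa=\sup_{j\ge1}j\,(b(y-1))^{-j}$. Let $z_\nu=\prod_i\nu_i\prod_jd_j!$, where $d_j$ is the number of parts equal to $j$. Then $z_\nu\le(l\kappa)^l(b(y-1))^{|\nu|}$. For $h\ge4\kappa$ we obtain
$$\omega_\nu\le\frac{8\kappa}{h}\,M\,\frac{(b/n)^{|\nu|}}{2^lz_\nu}.$$

On the other hand, for $x$ near zero,
$$\mathbb Ee^{\langle Y,x\rangle}=\det\Big(\mathrm{Id}-\frac bnxx^\top\Big)^{-1/2}=\sum_\nu\frac{(b/n)^{|\nu|}}{2^lz_\nu}\,p_\nu(x).$$
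Each $p_\nu$ has nonnegative monomial coefficients. Applying $\partial^\Gamma$ at zero to both expansions gives $0\le c_\Gamma\le(8\kappa/h)\,\mathbb EY^\Gamma$ for large $n$. Since $h$ is arbitrary, the lemma follows. ∎

Call a family of series $\psi_e(s)=1+\sum_{j\ge1}\psi_{e,j}s^j$ *tame* if its coefficients are nonnegative and, for some constant $C$ and some $\epsilon_n\to0$,
$$\psi_{e,1}\le\frac{\epsilon_n}{\sqrt n},\qquad\psi_{e,2}\le C\Big(\frac1n+\mathbf 1\{e\text{ is diagonal}\}\Big),\qquad\psi_{e,j}\le\frac{C^j}{\sqrt{j!}}\quad(j\ge3).$$
If $\psi_e$ is tame, so is $\psi_e(2s)^q$ for each fixed positive integer $q$. This follows from $\sum_i(i!(j-i)!)^{-1/2}\le(j+1)2^{j/2}/\sqrt{j!}$.

**Lemma 3 (Non-Gaussian terms).** *Let $\Psi(x)=\prod_e\psi_e(x_e)$ for a tame family, and let $D_n=o(n)$. Then $\mathbb E\Psi_{\le D_n}(Y)=O(1)$.*

*Proof.* The expectation equals $\sum_{|\Gamma|\le D_n}\mathbb EY^\Gamma\prod_e\psi_{e,\Gamma_e}$, where $\psi_{e,0}=1$. Replace each coefficient by its upper bound.

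*Step 1: reduction to connected graphs.* The quantity (1) is invariant under column permutations. Under a uniformly random column permutation, $q\le n/2$ given cells all land on the diagonal with probability at most $(2/n)^q$. After averaging over permutations, we may therefore replace every $\psi_{e,2}$ by $3C/n$.

The summand is multiplicative over the connected components of $\Gamma$. So the full sum is at most the exponential of the sum over connected $\Gamma$. By (1), only graphs with all degrees even contribute.

*Step 2: counting.* Consider connected graphs with $V$ vertices and $D=s_1+2s_2+s_3$ edges. Here $s_1$ cells have multiplicity one, $s_2$ cells have multiplicity two, and the other cells have total multiplicity $s_3$. Since $V\le D$, the number of possible vertex sets is at most $\binom{2n}V\le C^D(n/D)^V$.

Given the vertex set, embed it in a $D\times D$ array. This compression idea is due to Bandeira and van Handel (2016). For $s\ge0$, define
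$$\bar\psi(s)=1+\frac s{\sqrt D}+\frac{s^2}D+\sum_{j\ge3}\frac{s^j}{\sqrt{j!}}\ \le\ \exp\Big(\frac s{\sqrt D}+Cs^2\Big).$$
For $u,v\in\mathbb R^D$ and any $\tau>0$, the degree-$D$ part of $\prod_{i,j}\bar\psi(|u_iv_j|)$ is at most
$$\tau^{-D}\exp\big(\tau\sqrt D\,\|u\|\|v\|+C\tau^2\|u\|^2\|v\|^2\big).$$
Take $\tau=\sqrt D/(\|u\|\|v\|)$. Since $\mathbb E\|u\|^D\le(3D)^{D/2}$, the Gaussian expectation of this part is at most $(CD)^{D/2}$.

Restoring the actual coefficients and the scale of $Y$ multiplies each term by at most $C^Dn^{-D/2}\epsilon_n^{s_1}(D/n)^{s_1/2+s_2}$. The graphs under consideration thus contribute at most
$$C^D\,\epsilon_n^{s_1}\,(D/n)^d,\qquad d=s_1+2s_2+s_3/2-V .$$

*Step 3: bounds on $d$.* Give each end of an edge weight $1/2$ if its cell has multiplicity at most two, and weight $1/4$ otherwise. A vertex of degree two meets only edges of the first kind, and every other vertex has degree at least four. So each vertex receives weight at least one, which gives $d\ge0$.

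Connectivity gives $V\le1+s_1+s_2+s_3/3$, and hence $s_1+d\ge D/6-1$. Put $\zeta=\max(\epsilon_n,D_n/n)$, which tends to zero. The connected sum is at most
$$\sum_{D\ge1}(D+1)^3C^D\zeta^{(D/6-1)_+}=O(1).\qquad∎$$

### A.2 Proof of Theorem 1

The Hermite expansion of $f$ is $f=M\sum_{|\Gamma|\le2ak}c_\Gamma\,\mathrm{He}_\Gamma/\Gamma!$, with $c_0=1$.

**Part 1.** The number $\mathbb E\,\mathrm{He}_\Gamma(X)/\Gamma!$ is the coefficient of $s^\Gamma$ in $\prod_e\mathbb Ee^{s_eX_e-s_e^2/2}$. By admissibility, replacing the coefficients of these factors by their absolute values gives a tame family. Lemmas 2 and 3 yield
$$|\mathbb Ef(X)/M-1|\le\eta_n\,\mathbb E\Psi_{\le4k}(Y)=o(1).$$

**Part 2.** Take $a=1$ and put $\rho_e=\mathbb EX_eX'_e$. Define $\chi_e$ by
$$\mathbb Ee^{sX_e+s'X'_e-s^2/2-s'^2/2}=e^{\rho_ess'}\chi_e(s,s').$$
The linear part of $\chi_e$ is $s\,\mathbb EX_e+s'\,\mathbb EX'_e$. Its quadratic part is $\frac12(\mathbb EX_e^2-1)s^2+\frac12(\mathbb EX_e'^2-1)s'^2$. Hölder's inequality bounds each mixed moment of order $j$ by $(C_0\sqrt j)^j$. So the coefficients of $\chi_e$ are bounded in absolute value by those of $\psi_e(s+s')$, for some tame family.

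Choose $b>1$ and an even integer $q$ whose conjugate exponent $q'$ satisfies $\rho bq'<1$. Let $Y'$ be an independent copy of $Y$. Expand both traces in Hermite polynomials and apply Lemma 2. By (1), adding monomials with nonnegative coefficients can only increase an expectation. Hence
$$\Big|\frac{\mathbb Ef(X)f(X')}{M^2}-1\Big|\le\eta_n\,\mathbb E\Big[\sum_{j\le2k}\frac{(\rho\langle Y,Y'\rangle)^j}{j!}\cdot\Psi_{\le4k}(Y+Y')\Big]. \tag{2}$$
We bound the first factor in $L^{q'}$ and the second in $L^q$.

We have $\langle Y,Y'\rangle=(b/n)\langle u,u'\rangle\langle v,v'\rangle$. Each inner product has the law of $\|u\|g$, with $g$ independent of $u$. For $s\ge1$,
$$(\mathbb E\|u\|^s)^{2/s}\le n+s,\qquad\mathbb E|g|^s\le\sqrt2\,(s/e)^{s/2}.$$
These bounds give
$$\frac{\|(\rho\langle Y,Y'\rangle)^j\|_{L^{q'}}}{j!}\le2\Big(\rho bq'\Big(1+\frac{q'j}n\Big)\Big)^j .$$
Since $k=o(n)$, the sum of the right side over $j\le2k$ is bounded.

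Next, $\mathbb Eg^i\,\mathbb Eg^j\le\mathbb Eg^{i+j}$ and (1) imply $\mathbb E(Y+Y')^\Gamma\le\mathbb E(2Y)^\Gamma$. Lemma 3, applied to the tame family $\psi_e(2s)^q$, gives
$$\mathbb E\big[\Psi_{\le4k}(Y+Y')^q\big]\le\mathbb E\big[(\Psi^q)_{\le4kq}(2Y)\big]=O(1).$$
By Hölder's inequality, the right side of (2) is $O(\eta_n)$. ∎

## Appendix B. Behavior of the test statistic

### B.1 Gaussian moments

**Lemma 4.** *If $n^{2/3}\ll k\ll n$, then*
$$M_k=(4n)^k\exp\Big((1+o(1))\frac{k^3}{12n^2}\Big).$$
*Moreover, $\mathbb E[p_k(G)^2]\le M_{2k}+2M_k^2$ for every $k\ge1$.*

*Proof.* Let $Q_j$ be the analogue of $M_j$ for an $(n-1)\times(n-1)$ standard complex Gaussian matrix. We use the square case of Theorems III.4 and III.5 of Cunden et al. (2016), the first of which is due to Haagerup and Thorbjørnsen (2003). For $j\ge2$,
$$(j+2)Q_{j+1}=2(n-1)(2j+1)Q_j+(j-1)j^2Q_{j-1},$$
$$M_{j+1}=(4n-2)M_j+(2j-1)^2M_{j-1}+\tfrac3{j-1}\big((2n-j-1)Q_j-Q_{j+1}\big).$$
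Eliminating $Q_{j+1}$ gives
$$M_{j+1}=(4n-2)M_j+(2j-1)^2M_{j-1}-\tfrac3{j+2}\big((2n+j)Q_j+j^2Q_{j-1}\big), \tag{3}$$
which can be checked directly for $j=1$. Wick's formula gives $\mathrm{Cat}_j(n-1)^{j+1}\le Q_j\le M_j$ and $M_j\ge\mathrm{Cat}_jn^{j+1}$, where $\mathrm{Cat}_j$ is the Catalan number.

Put $\mu_j=M_j/(4n)^j$ and $\bar\mu_j=n4^{-j}\mathrm{Cat}_j\asymp n(j+1)^{-3/2}$. The differences $e_j=\mu_j-\bar\mu_j$ are nonnegative, with $e_0=e_1=0$. Since $\bar\mu_{j+1}=\big(1-\frac3{2(j+2)}\big)\bar\mu_j$, equation (3) implies
$$e_{j+1}\le e_j+\frac{j^2}{4n^2}(e_{j-1}+\bar\mu_{j-1})+\frac{3\bar\mu_j}{2n}.$$
Let $k_0=\lceil n^{2/3}\rceil$. The discrete Gronwall inequality gives $e_{k_0}=O(1)$, so $\mu_{k_0}\asymp1$.

Put $x_j=\mu_{j+1}/\mu_j$. Moment sequences are log-convex, so $x_j\ge x_0=1/4$. For $1\le j\le k$, equation (3) gives
$$x_j=1+O(1/j)+(1+O(1/j))\frac{j^2}{4n^2x_{j-1}}.$$
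Thus $x_j=1+o(1)$ uniformly for $k_0-1\le j\le k$. Substituting this back gives $\log x_j=(1+o(1))j^2/(4n^2)+O(1/j)$ for $k_0\le j\le k$. Summing proves the first claim, because $\log(k/k_0)=o(k^3/n^2)$.

For the second claim, the ordered eigenvalues of $GG^\top$ have density proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)_+\prod_i\lambda_i^{-1/2}e^{-\lambda_i/2}.$$
This density is log-supermodular, so increasing functions are positively correlated under it (Karlin and Rinott, 1980). Given $\lambda_1,\dots,\lambda_i$, the remaining eigenvalues follow the same ensemble in dimension $n-i$, reweighted by a decreasing function. Hence $\mathbb E[\sum_{j>i}\lambda_j^k\mid\lambda_1,\dots,\lambda_i]\le M_k$. Expanding $p_k(G)^2$ completes the proof. ∎

### B.2 Properties of estimated parameters

Let $V_w=\sum_\ell w_\ell^2\,\Omega^{(\ell)}(1-\Omega^{(\ell)})$, with entrywise operations. Let $X_w$ have zero diagonal and off-diagonal entries $\sum_\ell w_\ell(A^{(\ell)}-\Omega^{(\ell)})/\sqrt{V_w}$. For a large constant $C$, put
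$$\zeta_n=\frac{\sqrt{H_n+\log n}}n,\qquad\epsilon_n=C\sqrt{\frac{m_n+H_n+\log n}{n}} .$$

Let $\mathcal D$ be the set of matrices that have zero diagonal, are otherwise constant on each true block, and have entries bounded by $\epsilon_n/\sqrt n$ in absolute value. By Hoeffding's inequality and Assumption 1, $X_w+\Delta$ is admissible for each deterministic $\Delta\in\mathcal D$. Define
$$T_w=\frac{\sigma_1(X_w)}{\sqrt n}-2,\qquad U_w=\max_{\Delta\in\mathcal D}\frac{\sigma_1(X_w+\Delta)}{\sqrt n}-2 .$$

**Lemma 5.** *At the true pair and under Assumptions 1–4, with probability tending to one, every $w\in\mathcal W_n$ satisfies*
$$2+\hat T_n(w)=(1+O(\zeta_n))(2+\tilde T_w)\quad\text{for some }\ \tilde T_w\in[\,2T_w-U_w,\ U_w\,].$$

*Proof.* By Assumption 4, it suffices to treat the statistic computed from the true labels. Let $\bar B^{(\ell)}$ be the corresponding block averages. The zero diagonal gives them a bias of order $1/n$.

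At most $m_ne^{H_n}$ layers are used by $\mathcal W_n$. By Hoeffding's inequality and a union bound, with probability tending to one, the entrywise bounds
$$|\bar B^{(\ell)}-B^{(\ell)}|\le C\zeta_n,\qquad\Big|\sum_\ell w_\ell(\bar B^{(\ell)}-B^{(\ell)})\Big|\le C\|w\|\Big(\zeta_n+\frac{\sqrt{m_n}}n\Big) \tag{4}$$
hold for all these layers and all $w\in\mathcal W_n$.

By the second bound, estimating the means replaces $X_w$ by $X_w+\Delta_w$ for some $\Delta_w\in\mathcal D$. By the first, estimating the variances multiplies each of the $K_sK_r$ blocks by $1+O(\zeta_n)$. This changes the norm by a factor $1+O(\zeta_n)$.

Take $\tilde T_w=\sigma_1(X_w+\Delta_w)/\sqrt n-2$, which is at most $U_w$. The lower bound follows from $\sigma_1(X_w+\Delta_w)\ge2\sigma_1(X_w)-\sigma_1(X_w-\Delta_w)$. ∎

### B.3 Proof of Theorem 2

For $n^{-2/3}\ll t\ll1$, put $k=2\lceil n\sqrt t\rceil$ and $I=I(t)$. Then
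$$\frac{k^3}{12n^2}\sim\frac I2,\qquad kt\sim\frac{3I}2 .$$

**Step 1: upper bounds.** By convexity, the maximum defining $U_w$ is attained at one of the $2^{K_sK_r}$ vertices of $\mathcal D$. Markov's inequality, Theorem 1 and Lemma 4 give, uniformly in $w$,
$$\mathbb P(U_w\ge t)\le\frac{CM_k}{n^k(2+t)^{2k}}=e^{-(1+o(1))I(t)}. \tag{5}$$
For each fixed $x>0$, the expected number of $w$ with $U_w\ge x\theta_n$ is therefore at most $\exp((1-x^{3/2}+o(1))H_n)$. Since $\zeta_n=o(\theta_n)$, Lemma 5 proves part 1 and the upper bound in part 2.

**Step 2: a separated subfamily.** Fix $x<x'<1$ and let $t=x'\theta_n$. Take $\gamma>0$ so small that
$$(1+2\gamma)x'^{3/2}<1-\gamma,\qquad(1-7\gamma)x'>x .$$
Let $\mathcal W'$ and $\rho$ be given by Definition 2. Take distinct $w,w'\in\mathcal W'$ and an off-diagonal cell $e$. Its layer variances $v_\ell$ lie in $[\delta(1-\delta),1/4]$, so
$$1-\big(\mathbb EX_w(e)X_{w'}(e)\big)^2=\min_{s\in\mathbb R}\frac{\sum_\ell v_\ell(w_\ell-sw'_\ell)^2}{\sum_\ell v_\ell w_\ell^2}\ge4\delta(1-\delta)(1-\rho^2).$$
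Hence part 2 of Theorem 1 applies uniformly to all such pairs.

**Step 3: truncation.** Put $\lambda_\pm=n(2+(1\pm\gamma)t)^2$. Let $F_w$ be the sum of $\lambda^k$ over the eigenvalues $\lambda\in[\lambda_-,\lambda_+]$ of $X_wX_w^\top$. With $s=\gamma/2$ and $j=\lfloor sk\rfloor$,
$$0\le p_k(X_w)-F_w\le\lambda_+^{-j}\,p_{k+j}(X_w)+\lambda_-^{j}\,p_{k-j}(X_w).$$
By Theorem 1 and Lemma 4, the two terms on the right have expectations
$$M_k\exp\Big(\frac I2\big(-3s^2\pm s^3+o(1)\big)\Big)=o(M_k).$$
Thus $\mathbb EF_w=(1+o(1))M_k$.

Also $F_w\le\lambda_+^{k/2}p_{k/2}(X_w)$, and Lemma 4 gives $M_{k/2}^2\le M_k$ for large $n$. The case $a=2$ of Theorem 1 and Lemma 4 then give
$$\mathbb EF_w^2\le4\lambda_+^kM_k\le e^{(1+2\gamma)I}M_k^2 .$$

**Step 4: second moment.** For distinct $w,w'\in\mathcal W'$, Step 2 gives $\mathbb EF_wF_{w'}\le(1+o(1))M_k^2$. Our choice of $\gamma$ gives $e^{(1+2\gamma)I}=o(|\mathcal W'|)$. By the inequalities of Chebyshev and Markov, with probability tending to one,
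$$\sum_{w\in\mathcal W'}F_w\ge\tfrac12|\mathcal W'|M_k,\qquad\sum_{w\in\mathcal W'}F_w^2\le|\mathcal W'|e^{(1+3\gamma)I}M_k^2 .$$
By Cauchy–Schwarz, at least $\frac14|\mathcal W'|e^{-(1+3\gamma)I}$ members of $\mathcal W'$ have $F_w>0$. Each of them has $T_w\ge(1-\gamma)t$.

**Step 5: estimated parameters.** By (5), with probability tending to one, at most $|\mathcal W'|e^{-(1+4\gamma)I}$ members have $U_w\ge(1+4\gamma)t$. Discard these from the members found in Step 4. The remaining ones satisfy $2T_w-U_w\ge(1-6\gamma)t$, so Lemma 5 gives $\hat T_n(w)\ge(1-7\gamma)t>x\theta_n$. Their number is at least
$$\tfrac18\exp\Big(\big(1-\gamma-(1+3\gamma)x'^{3/2}\big)H_n\Big).$$
Letting $\gamma\downarrow0$ and then $x'\downarrow x$ completes the proof. ∎

### B.4 Proof of Theorem 3

We may assume $t_n\to0$ and use the true labels. Condition on all block counts, which fixes $\hat w$. We may restrict to counts that satisfy (4).

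Consider one block of one layer in use, with $N\asymp n^2$ off-diagonal cells and $N\pi$ edges. Then $\pi\in[\delta/2,1-\delta/2]$ and $\pi-\bar B^{(\ell)}=O(1/n)$. The edges form a uniformly random subset of the cells.

Draw an independent $N'\sim\mathrm{Bin}(N,\pi)$, and add or delete uniformly chosen edges until there are $N'$. The resulting block $A'$ has independent Bernoulli($\pi$) entries. Since $\mathbb E(N'-N\pi)_+=\mathbb E(N'-N\pi)_-$,
$$\mathbb E[A'_e-\pi\mid A]=(1-\kappa)(A_e-\pi),\qquad\kappa=\frac{\mathbb E(N'-N\pi)_+}{N\pi(1-\pi)}=O(1/n).$$

Do this independently in every block and layer. Let $X'$ be the matrix $\sqrt{n-1}\,\hat R_{\hat w}$ with each $A_e$ replaced by $\pi+(A'_e-\pi)/(1-\kappa)$, keeping the fitted means and variances unchanged. Then $\mathbb E[X'\mid A]=\sqrt{n-1}\,\hat R_{\hat w}$.

Given the counts, the off-diagonal entries of $X'$ are independent and uniformly sub-Gaussian. They have variance $1+O(1/n)$ and mean $O(\sqrt{m_n}/n)$. So $X'$ is admissible.

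Take $k=2\lceil n\sqrt{t_n}\rceil$. Since $p_k$ is convex, Jensen's inequality and Theorem 1 bound the conditional mean of $p_k(\sqrt{n-1}\,\hat R_{\hat w})$ by $(1+o(1))M_k$. As in (5), the conditional probability that $\hat T_n(\hat w)\ge t_n$ is at most $e^{-(1+o(1))I(t_n)}$, which tends to zero. ∎

## Appendix C. Proofs for the algorithms and the examples

### C.1 Proof of Theorem 4

Every pair that precedes the true one satisfies $k_s+k_r\le K_s+K_r$, and has $k_s<K_s$ or $k_r<K_r$. We first show that, with probability tending to one,
$$c\sqrt{n\,m(w)}\le\hat T_n(w)\le\sqrt{2n\,m(w)} \tag{6}$$
for all such pairs, all labellings and all $w\in\mathcal W_n$.

**Upper bound.** We follow the Frobenius-norm argument of Qing (2026). In a binary block with $N$ cells and average $\pi$, the squared deviations from $\pi$ sum to $N\pi(1-\pi)$. Cauchy–Schwarz over the layers gives $\|\hat R_w\|_F^2\le m(w)n^2/(n-1)\le2n\,m(w)$.

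**Lower bound.** Suppose $k_s<K_s$; the other case is symmetric. Each true community has at least $c_0n/(K_s+K_r)$ nodes in some fitted group. Two sender communities $\alpha\ne\alpha'$ must share such a group. Take $\beta$ from (A).

Choose disjoint sets $J_1,J_2,J_3$ of a common size $q\asymp n$ inside $\alpha,\alpha',\beta$ respectively, so that $(J_1\cup J_2)\times J_3$ lies in one fitted block. Put $\xi=\mathbf 1_{J_1}-\mathbf 1_{J_2}$. The fitted means cancel, and
$$\xi^\top\hat R_w\mathbf 1_{J_3}=\hat d^{-1}\,\xi^\top\Big(\sum_\ell w_\ell A^{(\ell)}\Big)\mathbf 1_{J_3},$$
where $\hat d\le\sqrt n\,\|w\|/2$ is the normalizer of that block.

For deterministic sets, the numerator has mean at least $\eta q^2\sqrt{m(w)}\,\|w\|$ in absolute value. Apply Hoeffding's inequality and a union bound over at most $8^ne^{H_n}$ choices of sets and weights. With probability tending to one, all the deviations from these means are at most $Cq\sqrt n\,\|w\|$.

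In particular the numerator is nonzero. This forces $\hat d>0$, since otherwise every layer in use would be constant on the fitted block. Dividing by $\|\xi\|\|\mathbf 1_{J_3}\|=\sqrt2\,q$ proves (6).

By (6), MLDiGoF rejects every pair before the true one. We now treat the three parts.

1. Apply (5) with $t=(1-\varepsilon/4)t_n$ and take a union bound over $\mathcal W_n$. Here $\zeta_n=o(t_n)$, so Lemma 5 shows that the true pair is accepted for all $w$.
2. Here $\theta_n\ge(1+\varepsilon)^{2/3}t_n$. By Theorem 2, the true pair is rejected for some $w$.
3. By (6), the first statistic exceeds $t_n$ and all ratios before the true pair are at most $\sqrt2/c<\tau_n$. Apply (5) with $t\to0$ slowly enough that $I(t)\gg H_n+1$. Lemma 5 then gives $|\hat T_n(w)|\le2$ at the true pair for all $w$. The ratio there is at least $c\sqrt n/2>\tau_n$. ∎

### C.2 Verification of Example 1

Fix a small $s>0$. Select $m$-subsets greedily so that any two share at most $(1-s)m$ layers. Their cosines are then at most $1-s$. Each selected set excludes at most
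$$\sum_{j\le sm}\binom mj\cdot\sum_{j\le sm}\binom Lj\le\Big(\frac{e^2L}{s^2m}\Big)^{sm}$$
sets. Since $H_n\ge m\log(L/m)\ge m\log2$, the logarithm of this bound is at most $s(1+3\log(e/s))H_n$. This is below $\gamma H_n$ when $s$ is small, so the family is spread.

The family of all nonempty subsets contains those of size $\lfloor L/2\rfloor$, whose number has logarithm $(1+o(1))L\log2$. So it is spread as well.

For signs, require each new vector to differ in more than $sL$ coordinates from every selected vector and from its negative. The absolute cosines are then at most $1-2s$, and each choice excludes at most $2(e/s)^{sL}$ vectors. ∎
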